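# How Many Tasks Can One Learned Similarity Serve? Sharp Thresholds for Sparse Linear Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

The SLLC algorithm of Bellet, Habrard and Sebban learns a bilinear similarity, required to be neither symmetric nor positive semi-definite (PSD), whose classifiers typically consult a single training example. In this paper, we ask how many tasks can obtain very sparse classifiers from the same similarity. For $n$ generic points in dimension $d\in(n/2,n]$ and uniformly random labelings, we prove that there is a sharp threshold. It lies at $2d^2/n$ tasks for unconstrained similarities and at $2d-n$ tasks for symmetric or PSD ones. Below it, a constant number of landmarks per task achieves any fixed positive error. Above it, a number linear in $n$ is needed. For $d=n$, we also determine the best margin of a good similarity, up to constants, on both sides of each threshold. Between $n$ and $2n$ tasks, it is of order (i) $1$ without constraints, (ii) $1/\sqrt n$ under symmetry and (iii) $1/n$ under the PSD constraint.

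## 1. Introduction

Part of the appeal of learning a similarity function is that it can be reused: once objects can be compared, several questions about them should become easy. The theory of good similarities (Balcan et al., 2008) makes "easy" precise, by showing that a good similarity yields an accurate linear classifier over the similarities to a set of landmarks. The theory asks for neither symmetry nor positive semi-definiteness, and this freedom is usually counted among its advantages.

Bellet et al. (2012) turned goodness into a learning objective. Their algorithm, SLLC, optimizes an unconstrained matrix and takes its landmarks from the training sample. On six of their seven datasets, the final classifier has exactly one landmark. This raises two questions that seem not to have been studied. How many tasks can share a learned similarity before such sparsity is lost? And does the answer depend on leaving the matrix unconstrained?

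In this paper, we answer both questions for almost all families of tasks on a generic sample of $n$ points in dimension $d\in(n/2,n]$. We show that (i) the number of landmarks per task jumps from $O(1)$ to $\Theta(n)$ at a critical number of tasks, (ii) this number is $2d^2/n$ in general but $2d-n$ under symmetry, and (iii) for $d=n$, the best margin drops by a factor of order $\sqrt n$ at the same place. To our knowledge, this gives the first unbounded separation between symmetric and asymmetric good similarities.

Section 2 recalls the necessary background and Section 3 formulates the problem. Section 4 establishes the sparsity thresholds, and Section 5 determines the margins.

## 2. Notations and Related Work

We write $[c]_+=\max(0,c)$, $e_i$ for the standard basis vectors and $H$ for the binary entropy. The Frobenius and spectral norms are $\|\cdot\|_{\mathcal F}$ and $\|\cdot\|_{op}$. An event holds *with high probability* (w.h.p.) if its probability tends to 1 as $n\to\infty$.

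### 2.1. Good Similarity Functions

Consider points $x_1,\dots,x_n$ with labels $y_i\in\{-1,1\}$, and let $K$ be their $n\times n$ matrix of similarities. A classifier is a vector $w\in\mathbb R^n$. Its *landmarks* are the points with $w_j\neq0$, and its *error* is the fraction of $i$ with $y_i(Kw)_i\le0$. For the uniform distribution on these points, goodness reads as follows.

**Definition 1 (Balcan et al., 2008)** *A matrix $K\in[-1,1]^{n\times n}$ is $(\epsilon,\gamma)$-good for $y$ if there is a probability vector $\rho$ such that $w=(y_j\rho_j)_j$ satisfies*
$$\frac1n\sum_{i=1}^n\big[1-y_i(Kw)_i/\gamma\big]_+\le\epsilon .$$

Here $\rho$ is the distribution of the "reasonable points". Their mass $\tau=1/(n\max_j\rho_j)\ge1/n$ is left free, so our impossibility results hold for every $\tau$. The classifier $w$ has error at most $\epsilon$.

The closest earlier result is also due to Balcan et al. (2008). By reserving landmarks for each member of a finite class of tasks, they build one asymmetric similarity that is good for the whole class with margin 1. They also exhibit classes of $m$ tasks on which every kernel has margin $O(1/\sqrt m)$. Srebro (2007) showed that a kernel's margin may be squared when it is used as a similarity. These results do not say how far landmarks can be shared, and they do not separate symmetric similarities from asymmetric ones. Later analyses of SLLC, such as that of Guo & Ying (2014), who take the matrix symmetric, concern generalization on one task. Maurer et al. (2013) give generalization bounds for tasks that are sparse in a shared dictionary.

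### 2.2. Capacity of Linear Classifiers

We measure expressiveness by the ability to fit random labels, as in the following classical result.

**Theorem 1 (Cover, 1965)** *A uniformly random labeling of $N$ vectors in general position in $\mathbb R^D$ is strictly separable by a hyperplane through the origin with probability $\Pr[\mathrm{Bin}(N-1,\frac12)\le D-1]$. This is $1-e^{-\Omega(N)}$ when $D/N$ has a limit greater than $1/2$.*

Ben-David et al. (2002) used counting to show that most classes have no low-dimensional or large-margin embedding. Gardner et al. (1989) studied the effect of symmetric couplings on attractor networks by the replica method. Recent work on bilinear associative memories (Barnfield et al., 2026; Giorlandino et al., 2026) considers the retrieval of key-value pairs. In our problem, the similarity, the landmarks and their coefficients are all optimized together. Even for fixed coefficients, the constraints on the similarity are not in general position, so Theorem 1 does not apply to them.

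## 3. Sharing a Similarity Between Tasks

We consider the similarities $K_A(x,x')=x^TAx'$ with $A\in\mathbb R^{d\times d}$.

### 3.1. One Task

Let $\mu\ne0$ be the average of $y_jx_j$ over the reasonable points. SLLC solves
$$\min_A\ \frac1n\sum_i[1-y_ix_i^TA\mu/\gamma]_+ +\beta\|A\|_{\mathcal F}^2 .$$
The loss depends only on $v=A\mu$, and the matrix of least norm with a given $v$ is $v\mu^T/\|\mu\|_2^2$. SLLC is therefore a linear SVM without offset, and its similarity has rank at most one. All the functions $K_A(\cdot,x_j)$ are multiples of a single function, so one landmark always suffices. For the same reason, this similarity can express no other decision boundary. The rest of the matrix only comes into play with several tasks.

### 3.2. Many Tasks

Let $X\in\mathbb R^{n\times d}$, $d\le n$, have rows $x_i$ drawn independently from any distribution with a density. Let $Y=(y_{it})\in\{-1,1\}^{n\times m}$ be uniform and independent of $X$. Each column of $Y$ is a task, and we assume
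$$d/n\to\delta\in(\tfrac12,1],\qquad m/n\to\alpha\in(0,\infty).$$
By Theorem 1, w.h.p. every task is linearly separable. The tasks must share one matrix $K=XAX^T$, which may depend on all of $X$ and $Y$. As in SLLC, landmarks and reasonable points come from the sample. Errors are measured on the sample too.

The case $d=n$ corresponds to keeping all the kernel principal components, which Bellet et al. regard as ideal. Then $K$ is an arbitrary matrix, and it is symmetric or PSD exactly when $A$ is.

Let $\mathcal C$ be the class of all, of symmetric, or of PSD matrices $A$. We study two quantities:

- $s_{\mathcal C}(\epsilon)$ is the least $s$ such that, for some $A\in\mathcal C$, every task has a classifier with at most $s$ landmarks and error at most $\epsilon$.
- $\gamma_{\mathcal C}(\epsilon)$ is the supremum of the $\gamma$ such that, for some $A\in\mathcal C$, $K$ is $(\epsilon,\gamma)$-good for every task.

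## 4. Theoretical Analysis of Sparsity

Our first main result (Theorem 3) locates the jump of $s_{\mathcal C}$. We begin with a substitute for Theorem 1, use it to construct similarities, and then prove that the constructions are optimal.

### 4.1. Satisfying Random Sign Constraints

Let $(v_e)_{e\in E}$ be a finite family of vectors. Its *rate* is its rank divided by $|E|$. An *automorphism* is a permutation of $E$ that preserves the linear independence of subfamilies. The family is *$r$-homogeneous* if its automorphisms act transitively, and those fixing an element $e$ have only orbits of size at least $r$ on $E\setminus\{e\}$.

Given signs $y\in\{-1,1\}^E$, call $e$ *blocked* if $-y_ev_e$ lies in the convex cone generated by the $y_fv_f$, $f\ne e$. We will bound the probability of this event with the following result.

**Theorem 2 (Russo, 1981; Talagrand, 1994)** *Let $h(q)$ be the probability of an increasing event of finitely many independent bits of mean $q\in(0,1)$, and let $I_f$ be the probability that bit $f$ is pivotal. Then $h'=\sum_fI_f$. If the event is nontrivial, then $h'\ge c_0\ln(1/\max_fI_f)\,h(1-h)$ for an absolute constant $c_0>0$.*

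The next proof combines two known ideas. One is the element-by-element comparison that McDiarmid (1980) used for directed percolation. The other is the argument by which Kudekar et al. (2017) show that doubly transitive codes achieve erasure capacity, extended to large orbits by Kumar et al. (2016).

**Lemma 1** *For all signs $y$, there is a vector $z$ such that $y_e\langle v_e,z\rangle\ge0$ for every $e$, and $y_e\langle v_e,z\rangle\ge1$ for every unblocked $e$. If the family is $r$-homogeneous with rate at least $\frac12+\kappa$, $\kappa>0$, and $y$ is uniform, then each $e$ is blocked with probability at most $\kappa^{-1}r^{-c\kappa}$, where $c>0$ is absolute.*

**Proof** If $e$ is unblocked, Farkas' lemma gives $z_e$ with $y_f\langle v_f,z_e\rangle\ge0$ for $f\neq e$ and $y_e\langle v_e,z_e\rangle=1$. Let $z$ be the sum of these vectors.

For the second claim, put each $f\ne e$ in a random set $S$ independently with probability $q$. Let $h(q)$ be the probability that $v_e\in\mathrm{span}(v_f:f\in S)$. By transitivity, $h$ does not depend on $e$.

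For any convex cone $C$, the cones $C+\mathbb R_+v$ and $C-\mathbb R_+v$ have union $C+\mathbb Rv$ and intersection $C$. Hence a given vector is equally likely to be covered whether we add to $C$ a ray $\pm\mathbb R_+v$ of random sign, or add the line $\mathbb Rv$ with probability $1/2$. Replacing the rays by lines one at a time shows that $e$ is blocked with probability exactly $h(1/2)$.

Now give the elements independent uniform arrival times in $[0,1]$. The rank is the number of elements not spanned by earlier ones, so the rate equals $\int_0^1(1-h)$. Thus $\int_0^1h\le\frac12-\kappa$. Since $h$ is nondecreasing,
$$h\Big(\frac{1+\kappa}2\Big)\le\frac{1-2\kappa}{1-\kappa}\le1-\kappa .$$

We may assume $h\not\equiv0$. Pivotal probabilities are constant on the orbits of the stabilizer of $e$, so $h'\ge r\max_fI_f$. We use this bound when $\max_fI_f\ge r^{-1/2}$, and the inequality of Theorem 2 otherwise. In both cases $h'\ge2c\ln(r)\,h(1-h)$ for an absolute $c>0$. Integrating the derivative of $\ln\frac h{1-h}$ from $\frac12$ to $\frac{1+\kappa}2$ gives $h(1/2)\le\kappa^{-1}r^{-c\kappa}$. □

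Call a collection of real numbers *generic* if it is algebraically independent over $\mathbb Q$. This holds almost surely for numbers with a joint density, and it is preserved by sign changes.

**Lemma 2** *Let $k\ge2$, and let $u_1,\dots,u_k,u'_1,\dots,u'_k\in\mathbb R^b$ and $x_1,\dots,x_n\in\mathbb R^d$ have jointly generic entries. The following families are $(k-1)$-homogeneous.*

*F1: the vectors $u_t$, for $k\ge b$. The rate is $b/k$.*

*F2: the matrices $x_iu_t^T$, for $n\ge k\ge b$. The rate is $db/(nk)$.*

*F3: the $2bk$ matrices $e_iu_t^T$ and $u'_se_j^T$ of size $b\times b$, for $k\le b$. The rate is $1-k/(2b)$.*

**Proof** Linear independence is decided by minors, which are integer polynomials in the entries. The independent subfamilies are therefore the same for all generic choices.

Permuting the values of any one of the indices $i,j,s,t$ gives the family of another generic choice, up to a permutation of coordinates. So these permutations are automorphisms. In F3, transposition likewise exchanges the two halves. The resulting groups are transitive, and every element other than a fixed one has an index that can still take at least $k-1$ values.

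The ranks of F1 and F2 are $b$ and $db$. With $U=\mathrm{span}(u_t)$ and $U'=\mathrm{span}(u'_s)$, F3 spans $\mathbb R^b\otimes U+U'\otimes\mathbb R^b$, which has dimension $2bk-k^2$. □

### 4.2. Constructions

In the constructions, a group of $k=\omega b$ tasks shares $b$ landmarks. We first fix a rational $\omega$ that keeps the rate bounded away from and above $1/2$. We then take $b$ large, with $k$ an integer, and independent of $n$. By Lemmas 1 and 2, this makes the blocking probability smaller than any prescribed $\zeta>0$. We add dummy random tasks when groups need filling.

**Lemma 3** *If $\alpha<2\delta^2$ and $\epsilon>0$, then w.h.p. $s_{\rm all}(\epsilon)=O(1)$.*

**Proof** Choose $\max(1,\alpha/\delta)<\omega<2\delta$. The points $x_1,\dots,x_d$ form a basis, so the vectors $Ax_1,\dots,Ax_d$ can be prescribed freely. Give the groups of tasks disjoint sets of $b$ landmarks from this basis. For large $n$, at least $\nu n$ basis points remain unused, where $\nu=(\delta-\alpha/\omega)/2$.

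Give task $t$ independent Gaussian coefficients $u_t\in\mathbb R^b$ on its landmarks. Its score at $x_i$ is $x_i^TZu_t$, where the columns of $Z\in\mathbb R^{d\times b}$ are the vectors $Ax_j$ of its group. These linear forms in $Z$ make up the family F2, whose rate tends to $\delta/\omega>1/2$. Choose $Z$ by Lemma 1.

Given $X$ and the coefficients, the $\Theta(n)$ groups are independent. So w.h.p. the average error is at most $2\zeta$, and at most $2\zeta m/\epsilon$ tasks have error above $\epsilon$. For small $\zeta$, this number is less than $\nu n$. Give each such task one unused basis point $x_j$ as its only landmark, and let $Ax_j$ be a separator of that task. □

The next construction, for $d=n$, also controls the margin.

**Lemma 4** *Let $\alpha<2$ and $\epsilon>0$. There are constants $b$ and $\gamma>0$ such that w.h.p. some $K\in[-1,1]^{n\times n}$ is $(\epsilon,\gamma)$-good for every task, with classifiers $w_t$ having $b$ landmarks each.*

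*If $\alpha<1$, we can also require that $K$ be symmetric, that the $w_t$ be linearly independent, and that $K^+=I+K/(16b\sqrt n)$ be positive definite and $(\epsilon,\gamma/(16b\sqrt n))$-good with the same classifiers.*

**Proof** Choose $\max(\alpha,1)<\omega<2$ for the first claim and $\alpha<\omega<1$ for the second. Form $\lfloor n/b\rfloor$ disjoint groups $J_g$ of $b$ points, and as many groups $T_g$ of $k$ tasks. For large $n$, these cover all the tasks.

Fix $b$ matrices of size $b\times k$ with jointly generic entries in $(0,1/b)$. Group $g$ has *type* $g\bmod b$ and uses the corresponding matrix $P$. For $t\in T_g$, set
$$u_t=(y_{jt}P_{jt})_{j\in J_g},\qquad w_t=u_t/\|u_t\|_1,$$
with $w_t$ zero outside $J_g$. Then $w_t$ has the form required by Definition 1, and $\|u_t\|_1\le1$. Condition on the labels in all the blocks $J_g\times T_g$. This fixes the $u_t$ and leaves the other labels independent and uniform.

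For the first claim and $i\notin J_g$, the scores at $i$ of the tasks in $T_g$ depend only on the row segment $K_{i,J_g}$. Choose this segment by Lemma 1 for the family F1, of rate $1/\omega>1/2$.

For the second claim, let $g<g'$ have different types, and write $K_{J_g,J_{g'}}=Z$ and $K_{J_{g'},J_g}=Z^T$. Before normalization, the scores affected by $Z$ are exactly
$$e_i^TZu_t\quad(i\in J_g,\ t\in T_{g'}),\qquad u_s^TZe_j\quad(j\in J_{g'},\ s\in T_g).$$
They form the family F3, of rate $1-\omega/2>1/2$. Choose $Z$ by Lemma 1. Different pairs of groups involve disjoint sets of labels.

In both cases, set the remaining entries of $K$ to zero. The families and sign vectors that can occur form a finite list independent of $n$. Fix a solution for each in advance, with opposite solutions for opposite sign vectors. Multiplying all of them by a small constant $\gamma$ puts the entries of $K$ in $[-1,1]$.

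The hinge loss of a pair $(i,t)$ at margin $\gamma$ is now at most 1. It vanishes unless the pair is blocked or its score comes from entries that were set to zero. For each task, the latter concerns a fraction at most $1/b+o(1)$ of the points. Its number of blocked points is a sum of independent variables in $[0,b]$, with total mean at most $\zeta n$. By Hoeffding's inequality and a union bound, w.h.p. every task has loss at most $2\zeta+2/b$, which we can make smaller than $\epsilon$.

It remains to check the additional properties in the second claim. The $w_t$ are linearly independent because $k\le b$ and the groups are disjoint. The blocks of $K$ above the diagonal are independent and centered. For a unit vector $v$, the form $v^TKv$ is thus a sum of independent centered terms bounded by $2b\|v_{J_g}\|_2\|v_{J_{g'}}\|_2$. The squares of these bounds sum to at most $2b^2$, so
$$\Pr\big[|v^TKv|>4b\sqrt n\big]\le2e^{-4n}.$$
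A union bound over a $\frac14$-net of the sphere, of size at most $9^n$, gives $\|K\|_{op}\le8b\sqrt n$ w.h.p. Hence $K^+$ is positive definite. Its entries lie in $[-1,1]$ since $K$ has zero diagonal. Finally, the identity adds $y_{it}(w_t)_i\ge0$ to each signed score, which cannot increase the loss. □

**Lemma 5** *If $\alpha<2\delta-1$ and $\epsilon>0$, then w.h.p. $s_{\rm sym}(\epsilon)\le s_{\rm psd}(\epsilon)=O(1)$.*

**Proof** Choose $\alpha<\nu<2\delta-1$ and let $n_1=\lfloor\nu n\rfloor$. A change of basis acts on $A$ by congruence, so we may assume $x_j=e_j$ for $j\le d$. Since $m/n_1\to\alpha/\nu<1$, Lemma 4 applies to the first $n_1$ points. It gives a positive definite $K^+$ and linearly independent $w_t\in\mathbb R^{n_1}$, with $O(1)$ landmarks and error at most $\epsilon$ on those points.

For $i>n_1$, write $x_i=(x_i',x_i'')\in\mathbb R^{n_1}\times\mathbb R^{d-n_1}$. The $x_i''$ are in general position, and
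$$\frac{d-n_1}{n-n_1}\to\frac{\delta-\nu}{1-\nu}>\frac12 .$$
By Theorem 1, w.h.p. every task has a strict separator $v_t$ on these vectors. Scale it so that $y_{it}\langle x_i'',v_t\rangle>|\langle x_i',K^+w_t\rangle|$ for all $i>n_1$. By linear independence, there is a matrix $B$ with $Bw_t=v_t$ for all $t$. The matrix
$$A=\begin{pmatrix}K^+&B^T\\B&B(K^+)^{-1}B^T\end{pmatrix}$$
is PSD and maps $(w_t,0)$ to $(K^+w_t,v_t)$. The first $n_1$ scores of each task are unchanged, and all the others have the correct sign. □

### 4.3. Counting Sign Patterns

For the converse, we count the labelings that sparse classifiers can produce. The bound of Warren (1968) for $N$ quadratic polynomials in $p$ variables is $(8eN/p)^p$. It exceeds $2^N$ already at $p=N/7$, whereas we need a bound that is useful up to $p=N/2$.

We rely on the two-homogeneous Bézout theorem (Morgan & Sommese, 1987). Consider $k+s$ polynomial equations in $(\lambda,\theta)\in\mathbb C^k\times\mathbb C^s$, the $l$-th having degree at most $a_l$ in $\lambda$ and $b_l$ in $\theta$. Their number of isolated solutions is at most the coefficient of $u^kv^s$ in $\prod_l(a_lu+b_lv)$.

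**Lemma 6** *Let $f_e(z,\theta)=\langle v_e(\theta),z\rangle+q_e(\theta)$ for $e=1,\dots,N$, where $\theta\in\mathbb R^s$, the $v_e$ are affine and the $q_e$ are polynomials of degree at most 2. Suppose that $(v_e(\theta))_e$ has rank at most $p$ for every $\theta$. Then the number of sign patterns in $\{-1,1\}^N$ taken by $(f_e)_e$ is at most*
$$4^s\binom{N+s}{s}\sum_{k\le p+s}\binom Nk .$$

**Proof** Write $a=(z,\theta)$ and fix a point realizing each pattern. Draw $\xi\in\mathbb R^N$ uniformly from a cube so small that $|\xi_e|<|f_e|$ at all these points. Draw an independent Gaussian point $a_0=(z_0,\theta_0)$. For $B\subseteq\{1,\dots,N\}$, consider the system in $(a,\lambda)$
$$f_e(a)=\xi_e\ \ (e\in B),\qquad a-\sum_{e\in B}\lambda_e\nabla f_e(a)=a_0. \tag{1}$$
Almost surely, the following hold for every $B$.

P1: The gradients $\nabla f_e(a)$, $e\in B$, are independent wherever $f_e(a)=\xi_e$ for all $e\in B$.

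P2: System (1) has an invertible Jacobian at each real solution.

P3: No real solution of (1) satisfies $f_e(a)=\xi_e$ for some $e\notin B$.

Indeed, P1 and P2 follow from Sard's theorem. P3 holds because the real solutions are countable by P2 and do not depend on $\xi_e$.

Given a pattern $y$, let $a$ be a point nearest to $a_0$ in the nonempty closed set $\{a: y_e(f_e(a)-\xi_e)\ge0\ \forall e\}$. By P1, the Karush–Kuhn–Tucker conditions hold at $a$. Let $B$ be the set of constraints with nonzero multipliers. Then $(a,\lambda)$ solves (1) and $y_e=\mathrm{sign}\,\lambda_e$ on $B$. By P3, $y_e=\mathrm{sign}(f_e(a)-\xi_e)$ off $B$. So $B$ and the solution determine $y$. Moreover $k=|B|\le p+s$ by P1, since the gradients have rank at most $p+s$.

It remains to count the real solutions for a fixed $B$. They are isolated among the complex solutions by P2. Eliminate $z=z_0+\sum_{e\in B}\lambda_ev_e(\theta)$. This leaves $k$ equations of degrees at most $(1,2)$ in $(\lambda,\theta)$, and $s$ equations of degrees at most $(2,1)$. The Bézout bound is
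$$\sum_i\binom ki\binom si4^i\le4^s\binom{k+s}s .$$
Summing over $B$ proves the lemma. □

The next lemma allows an additional low-rank term, which Section 5 will need. The error of a score matrix $F\in\mathbb R^{n\times m}$ is the fraction of pairs with $y_{it}F_{it}\le0$.

**Lemma 7** *Let $\pi<1/2$. Let $\mathcal L$ be a linear space of $n\times n$ matrices, independent of $Y$, with $\dim\{KW:K\in\mathcal L\}\le\pi nm$ for every $W\in\mathbb R^{n\times m}$. There are $\epsilon_1,\eta\in(0,1)$, depending only on $\pi$ and $\alpha$, such that w.h.p. the following holds. For every $K\in\mathcal L$, every $W$ with at most $\eta nm$ nonzero entries and every $L$ of rank at most $\eta n$, the error of $KW+L$ exceeds $\epsilon_1$.*

**Proof** Let $N=nm$, and choose $0<\epsilon_1<1/2$ with $H(\pi)+H(\epsilon_1)<1$. Suppose $KW+L$ has error at most $\epsilon_1$. After adding a small constant to all its entries, we get a sign pattern within Hamming distance $\epsilon_1N$ of $Y$.

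There are at most $2^{H(\eta)N}$ possible supports for $W$. Fix one, and write $L=UV$ with inner dimension $\lfloor\eta n\rfloor$. Apply Lemma 6 with $z=K$ and $p=\pi N$, where $\theta$ consists of the entries of $W$ on its support, those of $U$ and $V$, and the added constant. Then $s\le\eta N+\eta n(n+m)+1=O(\eta N)$.

The number of matrices $Y$ close to one of the resulting patterns is therefore at most $2^{(H(\pi)+H(\epsilon_1)+\varphi(\eta))N}$, where $\varphi(\eta)\to0$ as $\eta\to0$. For small $\eta$, this is a vanishing fraction of $2^N$. □

### 4.4. The Sparsity Threshold

Combining the constructions with Lemma 7 yields the exact thresholds.

**Theorem 3** *Let $\alpha_{\rm all}=2\delta^2$ and $\alpha_{\rm sym}=\alpha_{\rm psd}=2\delta-1$.*

1. *If $\alpha<\alpha_{\mathcal C}$, then for every $\epsilon>0$ there is a constant $b=b(\alpha,\delta,\epsilon)$ such that w.h.p. $s_{\mathcal C}(\epsilon)\le b$.*
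2. *If $\alpha>\alpha_{\mathcal C}$, then there are constants $\epsilon_1,\eta>0$ such that w.h.p. $\eta n\le s_{\mathcal C}(\epsilon)\le d$ for all $\epsilon\le\epsilon_1$.*

**Proof** Part 1 is given by Lemmas 3 and 5. In part 2, the upper bound follows by taking $A=I$ and a basis as landmarks, since every task is separable.

For the lower bound, we check the hypothesis of Lemma 7 for the space of matrices $XAX^T$. Without constraints, its dimension is at most $d^2$, and $d^2/(nm)\to\delta^2/\alpha<1/2$.

Now let $A$ be symmetric, which covers the PSD case. The product $XAX^TW$ depends only on the restriction of $A$ to a subspace of dimension $r=\min(m,d)$ containing the columns of $X^TW$. The symmetric matrices vanishing on this subspace form a space of dimension $\binom{d-r+1}2$. So the relevant dimension is at most
$$\binom{d+1}2-\binom{d-r+1}2=rd-\binom r2 .$$
Divided by $nm$, this tends to $\delta-\alpha/2$ if $\alpha\le\delta$, and to $\delta^2/(2\alpha)$ if $\alpha>\delta$. When $\alpha>2\delta-1$, the limit is less than $1/2$ in both cases. □

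Three consequences are worth noting. First, reserving one landmark per task serves $d$ tasks. Sharing landmarks in groups of constant size raises this to $2d^2/n$, and allowing any $o(n)$ landmarks per task gains nothing more. Second, beyond the threshold, learning $A$ saves at most a constant factor in sparsity over $A=I$. Third, symmetry can cost much more than the factor 2 suggested by the number of parameters. The ratio $2\delta^2/(2\delta-1)$ equals 2 only at $\delta=1$, and it is unbounded as $\delta\to1/2$.

## 5. Theoretical Analysis of the Margin

We now take $d=n$, and use only that the points are linearly independent. Symmetric and PSD similarities have the same threshold, but their margins turn out to differ (Theorem 4). The upper bounds follow from Lemma 7 and Maurey's sampling argument (Pisier, 1981).

**Lemma 8** *There are $\epsilon_0,\eta\in(0,1)$ and $C>0$, depending only on $\alpha$, such that w.h.p. the following holds. Let $K$ be $(\epsilon_0,\gamma)$-good for every task, and let $\sigma$ be its $(\lfloor\eta n\rfloor+1)$-th largest singular value. Then $\gamma\le C\sigma/\sqrt n$. If $\alpha>2$, or if $\alpha>1$ and $K$ is symmetric, then $\gamma\le C\sigma/n$.*

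**Proof** Take $\epsilon_1$ and $\eta$ small enough for Lemma 7 to apply to $\mathcal L=\{0\}$, to the symmetric matrices if $\alpha>1$, and to all matrices if $\alpha>2$. Set $\epsilon_0=\epsilon_1/2$ and $r=\lfloor\eta n\rfloor$.

Write $K=K_0+K_1$ with $\mathrm{rank}\,K_1\le r$ and $\|K_0\|_{op}=\sigma$, taking both parts symmetric if $K$ is. Let the columns $w_t$ of $W$ be the classifiers from Definition 1, with distributions $\rho_t$.

Since $\|K_0w_t\|_2\le\sigma$, replacing $KW$ by $K_1W$ changes the average hinge loss by at most $\sigma/(\gamma\sqrt n)$. The hinge loss dominates the error, so Lemma 7 gives $\epsilon_0+\sigma/(\gamma\sqrt n)>\epsilon_1$. This proves the first bound.

For the second, average $r$ independent copies of $y_{jt}e_j$ with $j\sim\rho_t$. The result $\tilde w_t$ has mean $w_t$ and at most $r$ nonzero entries, and $\mathbb E\|\tilde w_t-w_t\|_2^2\le1/r$. For each $t$, fix an outcome meeting this bound. The matrix $K_0\tilde W+K_1W$ then has error at most $\epsilon_0+\sigma/(\gamma\sqrt{rn})$. By Lemma 7, this exceeds $\epsilon_1$. □

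Beyond the thresholds, the bound is matched by a similarity that ignores the labels. We use an inequality of Gordon (1985): for compact subsets $Q,S$ of the unit sphere, a standard Gaussian matrix $G$ and a standard Gaussian vector $g$,
$$\mathbb E\min_{p\in Q}\max_{\rho\in S}p^TG\rho\ \ge\ \mathbb E\max_{\rho\in S}\langle g,\rho\rangle-\mathbb E\max_{p\in Q}\langle g,p\rangle. \tag{2}$$
We also use that an $\ell\times\ell$ matrix with i.i.d. centered entries of a fixed law, with variance $v$ and finite fourth moment, has spectral norm $(2+o(1))\sqrt{v\ell}$ w.h.p. (Yin et al., 1988).

**Lemma 9** *For every $\alpha$ and $\epsilon\in(0,1)$, there is $c>0$ such that w.h.p. some symmetric $K$, drawn independently of $Y$, is $(2\epsilon,c/\sqrt n)$-good for every task.*

**Proof** Let $\ell=\lfloor(n-1)/2\rfloor$, and let $G$ be standard Gaussian of size $\ell\times\ell$. Let $S$ be the set of nonnegative unit vectors, and let $Q$ consist of those with entries at most $1/(\epsilon\sqrt\ell)$. Write $\Phi(G)=\min_{p\in Q}\max_{\rho\in S}p^TG\rho$.

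The first term on the right of (2) is $(1-o(1))\sqrt{\ell/2}$. To bound the second, take $p\in Q$ and put $a=\sqrt{\ell/2}\,p$. Since $0\le a_i\le1/\epsilon$,
$$2g_ia_i\le a_i^2+[g_i]_+^2-[g_i-1/\epsilon]_+^2 .$$
Summing over $i$ shows that the second term is at most $(1-\kappa)\sqrt{\ell/2}$, where $\kappa=\mathbb E[g_1-1/\epsilon]_+^2>0$. As $\Phi$ is 1-Lipschitz, Gaussian concentration gives $\Phi(G)\ge\kappa\sqrt\ell/2$ with probability $1-e^{-\Omega(n)}$.

Let $\bar G$ be $G$ with its entries clipped to $[-M,M]$. For a large constant $M$, w.h.p. $\|G-\bar G\|_{op}\le\kappa\sqrt\ell/4$. Set
$$K=\frac1M\begin{pmatrix}0&\bar G&0\\ \bar G^T&0&0\\0&0&0\end{pmatrix}.$$
For each task, multiply the rows and columns of $\bar G$ by the corresponding labels, and let $F$ denote the result or its transpose. These operations preserve the law of $G$. By a union bound, w.h.p. all $2m$ such matrices satisfy $\Phi(F)\ge\kappa\sqrt\ell/4$.

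Let $\rho$ range over the nonnegative vectors with $\|\rho\|_2\le4/\kappa$. By the minimax theorem,
$$\min_\rho\sum_i[1-(F\rho)_i]_+=\max_{p\in[0,1]^\ell}\min_\rho\big(\|p\|_1-p^TF\rho\big)\le\epsilon\ell .$$
To see the inequality, take $\rho=0$ if $\|p\|_1\le\epsilon\ell$. Otherwise $p/\|p\|_2\in Q$, so some $\rho$ gives $p^TF\rho\ge\sqrt\ell\,\|p\|_2\ge\|p\|_1$.

Each task thus has two such vectors, one for each half of the points, of total mass at most $8\sqrt n/\kappa$. Multiply them by $\kappa/(8\sqrt n)$, and put the remaining probability mass on the last point, whose column is zero. At margin $\kappa/(8M\sqrt n)$, the loss is at most $\epsilon+2/n\le2\epsilon$. □

We can now state our second main result.

**Theorem 4** *Let $d=n$ and $\alpha\notin\{1,2\}$. There is $\epsilon_0=\epsilon_0(\alpha)>0$ such that, for every fixed $\epsilon\in(0,\epsilon_0]$, w.h.p. the best margins are as follows, with constants depending only on $\alpha$ and $\epsilon$.*

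| | $\alpha<1$ | $1<\alpha<2$ | $\alpha>2$ |
|---|---|---|---|
| $\gamma_{\rm all}(\epsilon)$ | $\Theta(1)$ | $\Theta(1)$ | $\Theta(n^{-1/2})$ |
| $\gamma_{\rm sym}(\epsilon)$ | $\Theta(1)$ | $\Theta(n^{-1/2})$ | $\Theta(n^{-1/2})$ |
| $\gamma_{\rm psd}(\epsilon)$ | $\Theta(n^{-1/2})$ | $\Theta(n^{-1})$ | $\Theta(n^{-1})$ |

**Proof** Scores are at most 1 in absolute value, so $\gamma\le1/(1-\epsilon)$ always. In Lemma 8, we have $\sigma\le\|K\|_{\mathcal F}/\sqrt{\eta n}\le\sqrt{n/\eta}$. If $K$ is PSD, then $\sigma\le\mathrm{tr}(K)/(\eta n)\le1/\eta$. This gives all the upper bounds.

Lemma 4 gives the three constant lower bounds and the PSD lower bound for $\alpha<1$. Lemma 9 gives the other bounds of order $n^{-1/2}$. Finally, $K=I$ with uniform $\rho$ is $(0,1/n)$-good for every task. □

For $1<\alpha<2$, each of the two constraints that SLLC omits therefore costs a factor of order $\sqrt n$. For $\alpha>1$, a PSD similarity learned from all the labels is within a constant factor of the identity, which only recognizes a point as similar to itself.

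The thresholds also persist under the normalization $\|A\|_{\mathcal F}\le1$ used by Bellet et al. For orthonormal inputs we may take $K=A$, so $\sigma\le1/\sqrt{\eta n}$ in Lemma 8. The matrices $K/n$, $K^+/\sqrt{2n}$ and $I/\sqrt n$, with $K$ and $K^+$ from Lemma 4, give matching lower bounds. In each of the three classes, the margin is then $\Theta(n^{-1})$ below the threshold and $\Theta(n^{-3/2})$ above it.

## 6. Conclusion

We determined how many random tasks a bilinear similarity can serve with sparse classifiers: asymptotically $2d^2/n$ without constraints, and $2d-n$ under symmetry or positive semi-definiteness. In full dimension, the same thresholds govern the margin, and they separate all three classes of similarities. These are statements about what a similarity can express on a sample that also supplies the landmarks, and we have not optimized their constants. Natural next steps are to find the margins for $d<n$, the rate at which sparsity deteriorates near the threshold, and the thresholds for correlated tasks.
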